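\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}

\title{Schur decomposition of several matrices by chasing one bulge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dmytryshyn showed that pseudoforests are exactly the directed graphs for which
every associated collection of complex (real) matrices can be made
upper-triangular (quasi-upper-triangular) by unitary (orthogonal) changes of
bases. His proof takes the hardest case, a cycle of rectangular matrices, from
the Kronecker-like canonical form for cycles. We give a short proof that uses no
matrix decomposition other than QR, RQ, and the Schur decomposition of a single
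matrix. The unwanted entries are chased around the cycle until they disappear or
are confined to square blocks of a common size. The positions of the resulting
zeros depend only on the graph and the sizes of the matrices. We also correct
the original description of these positions on a cycle. The converse follows by
counting parameters.
\end{abstract}

\section{Introduction}

Let $\F$ be $\mathbb R$ or $\mathbb C$. We write $Q^*$ for the conjugate
transpose of $Q$, and over $\mathbb R$ we read ``unitary'' as ``orthogonal''.
By the \emph{Schur decomposition}, every square matrix $A$ over $\F$ has a
unitary $Q$ for which $Q^*AQ$ is upper-triangular if $\F=\mathbb C$, and
\emph{quasi-upper-triangular} (block upper-triangular with diagonal blocks of
order at most two) if $\F=\mathbb R$; see \cite{GVL}. There are well-known
versions for pencils \cite{GVL} and for periodic eigenvalue problems \cite{BGV}.

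Dmytryshyn \cite{Dm} put these results in a common setting. Let $G$ be a finite
directed graph, with loops and multiple edges allowed, and give each vertex $v$
a dimension $r_v\ge1$. A \emph{collection of matrices associated with $G$}
consists of an $r_v\times r_u$ matrix $A_e$ for each edge $e\colon u\to v$.
Unitary changes of bases $Q_v$ at the vertices replace it by the collection
\begin{equation}\label{change}
T_e=Q_v^*A_eQ_u,\qquad e\colon u\to v .
\end{equation}
Trees, cycles and components refer to the underlying undirected graph, and $G$
is a \emph{pseudoforest} if no component has more than one cycle.

\begin{example}
For a loop, \eqref{change} is unitary similarity. For two edges $u\to v$, which
form a cycle of length two, it is unitary equivalence of pencils. A cycle whose
edges all point the same way gives the periodic eigenvalue problem.
\end{example}

The main result of \cite{Dm} is that all collections associated with $G$ can be
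\mbox{(quasi-)}triangularized by \eqref{change} if and only if $G$ is a
pseudoforest. Trees are easy, and the difficulty lies in the cycles. For these,
\cite{Dm} quotes the periodic Schur decomposition when the matrices are square.
When they are rectangular, it appeals to the classification of all cycles of
linear mappings, due to Nazarova and to Donovan and Freislich, in the form given
by Sergeichuk \cite{Se}.

In this paper we prove the result without quoting either theorem. The main
observation is that the coordinates at successive vertices of a cycle can be
numbered by intervals of integers in such a way that each QR or RQ step confines
the unwanted entries to the \emph{intersection} of the intervals met so far. If
the intervals drift as we go around the cycle, the intersection becomes empty.
If they do not, one lap leaves a square problem, which a standard argument
settles. No ranks, kernels or indecomposable summands have to be considered.
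The sources of the ingredients are given in Remark~\ref{earlier}.

\section{Schur form of collections of real and complex matrices}

We say that an $m\times n$ matrix $[x_{pq}]$ has \emph{QR shape} if $x_{pq}=0$
for $p>q$, and \emph{RQ shape} if $x_{pq}=0$ for $p-m>q-n$. Thus the matrix
vanishes below a diagonal, which starts in the upper left corner in the first
case and ends in the lower right corner in the second. For square matrices both
shapes mean upper-triangular. The QR and RQ decompositions \cite{GVL} say that
any matrix, of any size and rank, can be brought to QR shape by a unitary factor
on the left, and to RQ shape by a unitary factor on the right.

In a pseudoforest, choose a root in each component that has no cycle. On each
cycle, choose a direction of travel and one \emph{marked} edge. All these choices
are arbitrary. An edge on a cycle is \emph{forward} if it points in the direction
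of travel. An edge on no cycle is \emph{forward} if it points away from the cycle
or the root of its component. The other edges are \emph{backward}.

\begin{theorem}[cf.\ {\cite[Theorems 2.1 and 2.4]{Dm}}]\label{main}
For every collection of matrices over $\F$ associated with a pseudoforest, there
are unitary matrices $Q_v$ over $\F$ such that $T_e$ in \eqref{change} has QR
shape for each forward edge and RQ shape for each backward edge, with one
exception: if $\F=\mathbb R$, the matrices on the marked edges may have
$2\times2$ as well as $1\times1$ blocks along their diagonals.
\end{theorem}

\begin{remark}[Shapes]\label{shapes}
With $R$ square upper-triangular and $X$ arbitrary, the four rectangular
upper-triangular forms of \cite[Remark 1]{Dm} are
\[
\text{a) }\begin{bmatrix}R\\0\end{bmatrix},\qquad
\text{b) }\begin{bmatrix}0&R\end{bmatrix},\qquad
\text{c) }\begin{bmatrix}X\\R\end{bmatrix},\qquad
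\text{d) }\begin{bmatrix}R&X\end{bmatrix}.
\]
QR shape is a) or d), and RQ shape is b) or c). Off the cycles,
Theorem~\ref{main} gives exactly the forms stated in \cite{Dm}. On the cycles,
the wording of \cite{Dm} needs two corrections.

First, it assigns a), b) to the edges of one direction and c), d) to those of the
other. This is not always attainable. Take the cycle formed by two paths
$u\to v\to w$ and $u\to v'\to w$, each carrying $[1\ \ 0]^\top$ followed by
$[1\ \ 0]$. Under \eqref{change} the product along each path keeps modulus one,
whereas the forms a), b) on either path would make it zero. The assignment of
\cite{Dm} is attainable if the nonsquare matrices of the chosen direction are all
tall or all wide, as for pencils. Indeed, apply Theorem~\ref{main} with these
edges forward or backward, respectively, and note that a) is a special case of
c), and b) of d).

Second, over $\mathbb R$ an exceptional matrix must be allowed on each cycle,
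rather than one in the whole collection. Disjoint loops, each carrying a plane
rotation through $\pi/2$, show this.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Step 1: trees.} A rooted tree can be reduced with the matrix at the root
prescribed. Work outwards from the root, and suppose that $Q_u$ is known and $e$
joins $u$ to a new vertex $v$. If $e$ is forward, choose $Q_v$ by the QR
decomposition of $A_eQ_u$. If $e$ is backward, choose it by the RQ decomposition
of $Q_u^*A_e$.

Each component with a cycle consists of that cycle and trees rooted on it, so it
remains to reduce a cycle. Index its vertices and edges by the integers modulo
its length $\ell$, in the direction of travel, so that edge $t$ joins $t-1$ and
$t$, and edge $\ell$ is marked.

\medskip\noindent
\emph{Step 2: cycles of square matrices.} Suppose first that all $A_t$ are
invertible. Put $\varepsilon_t=1$ for forward edges and $\varepsilon_t=-1$ for
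backward edges. Choose $Q_0=Q_\ell$ so that
\[
S=Q_0^*A_\ell^{\varepsilon_\ell}\cdots A_1^{\varepsilon_1}Q_0
\]
is in Schur form. Step 1, applied to the path $0,1,\dots,\ell-1$, makes
$T_1,\dots,T_{\ell-1}$ upper-triangular. Since
$T_t^{\varepsilon_t}=Q_t^*A_t^{\varepsilon_t}Q_{t-1}$, we have
$S=T_\ell^{\varepsilon_\ell}\cdots T_1^{\varepsilon_1}$. Hence $T_\ell$ is block
upper-triangular with the same partition as $S$.

In general, apply this to the matrices $A_t+\delta I$, which are invertible for
small $\delta>0$. By compactness, the resulting unitary matrices converge along
a sequence $\delta\to0$. Their limits reduce the $A_t$, because the
upper-triangular and the quasi-upper-triangular matrices form closed sets.

\medskip\noindent
\emph{Step 3: arbitrary cycles.} A loop carries a square matrix, so let
$\ell\ge2$. Choose successively intervals of integers $I_0,I_1,I_2,\dots$ (these
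subscripts are not reduced modulo $\ell$) with $|I_t|=r_t$ and
\[
\min I_t=\min I_{t-1}\ \text{ if edge $t$ is forward},\qquad
\max I_t=\max I_{t-1}\ \text{ if edge $t$ is backward}.
\]
The rule is periodic, so $I_{t+\ell}=I_t+s$ for an integer $s$ independent of
$t$. For $t\ge1$, let $T_t$ be the current matrix on edge $t$, with the
coordinates at the vertices $t-1$ and $t$ numbered in order by $I_{t-1}$ and
$I_t$. Thus $T_{t+\ell}$ is $T_t$ with all row and column numbers increased by
$s$. In this numbering the required shape reads the same on every edge: the entry
$(p,q)$ is zero whenever $p>q$.

Call the nonzero entries with $p>q$ the \emph{bulge}, and say that the bulge
\emph{lies in} an interval $J$ if all of them have $p,q\in J$. In that case the
rows numbered in $J$ vanish to the left of $J$, and the columns numbered in $J$
vanish below $J$. Consequently:
\begin{itemize}
\item[$(*)$] If the bulge lies in $J$, it still does after the rows numbered in
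$J$, or the columns numbered in $J$, are replaced by linear combinations of
themselves.
\end{itemize}

Put $J_0=\mathbb Z$ and $J_t=I_1\cap\dots\cap I_t$. We claim that, for
$t=1,2,\dots$ in turn, unitary changes of bases achieve the following:
\begin{itemize}
\item[$(H_t)$] The bulge of $T_t$ lies in $J_{t-1}$, and the other $\ell-1$
matrices have no bulge.
\end{itemize}
Step 1, applied to the path $1,2,\dots,\ell$ with root $1$, gives $(H_1)$.
Assume $(H_t)$, and let $B$ be the submatrix of $T_t$ whose row and column
numbers are in $J_{t-1}$. If $B$ has no entries, there is no bulge and
$(H_{t+1})$ holds already. Otherwise there are two cases.
\begin{itemize}
\item Edge $t$ is forward. The rows of $B$ are numbered by $J_t$, and its first
row and first column have the same number. Bring $B$ to QR shape.
\item Edge $t$ is backward. The columns of $B$ are numbered by $J_t$, and its
last row and last column have the same number. Bring $B$ to RQ shape.
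\end{itemize}
In both cases we use a unitary change of the coordinates $J_t\subseteq J_{t-1}$
at vertex $t$, and by $(*)$ it removes the whole bulge of $T_t$. The only other
matrix affected is $T_{t+1}$. It had no bulge, so by $(*)$ its new bulge lies in
$J_t$. This proves $(H_{t+1})$.

If $s\ne0$, then $J_{1+k\ell}\subseteq I_1\cap(I_1+ks)$ is empty for large $k$,
and no bulge is left.

If $s=0$, stop at $(H_{\ell+1})$. The numbering is now periodic, all bulges lie
in $J=J_\ell$, and $J$ is contained in every $I_t$. If $J$ is empty we are done.
Otherwise the $J\times J$ submatrices of $T_1,\dots,T_\ell$ form a cycle of
square matrices. Reduce it by Step 2, changing only the coordinates $J$ at each
vertex. By $(*)$ no bulge appears outside these submatrices, so all the matrices
have the required form.
\end{proof}

For the converse, note that a connected graph with two cycles has more edges than
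vertices. The next theorem therefore shows that every graph other than a
pseudoforest carries a collection with no Schur form, even if $2\times2$ blocks
are allowed on all edges.

\begin{theorem}[cf.\ {\cite[Theorems 2.3 and 2.5]{Dm}}]\label{converse}
Suppose that $G$ has a component with $m$ vertices and $n>m$ edges, and give all
vertices the same dimension $r>2n$. Then the collections over $\F$ whose matrices
can all be made quasi-upper-triangular by \eqref{change} form a set of Lebesgue
measure zero.
\end{theorem}

\begin{proof}
We may assume that $G$ is this component. Let $d=\dim_{\mathbb R}\F$. The unitary
group has real dimension at most $dr^2/2$. The quasi-upper-triangular matrices
form a finite union of subspaces of real dimension at most $d(r^2/2+r)$. By the
formula $A_e=Q_vT_eQ_u^*$, the set in question is thus a finite union of smooth
images of manifolds of dimension at most
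\[
d\Bigl(\frac{(m+n)r^2}{2}+nr\Bigr)\le d\Bigl(nr^2-\frac{r^2}{2}+nr\Bigr)<dnr^2 .
\]
The space of all collections has dimension $dnr^2$, so these images have measure
zero.
\end{proof}

\begin{remark}[Earlier work]\label{earlier}
Step 1 is the argument of \cite{Dm}. Step 2 is the standard existence proof for
the generalized and periodic Schur forms, see \cite[Section 7.7]{GVL} and
\cite{BGV}, and is included for completeness. Passing a bulge from one factor to
the next is the basic device of the periodic QR algorithm \cite{BGV}. Unitary
reduction of rectangular periodic problems to square ones is not new either. It
underlies Varga's extended periodic Schur form \cite{Va} for cycles whose edges
all point the same way, and \cite{Dm} refers to \cite[Section 5]{KKK} for a stable
procedure of this kind. Sergeichuk's algorithm \cite{Se} also winds repeatedly
around the cycle, using rank decisions to split off the singular summands. What
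Step 3 contributes is the numbering by intervals and the invariant $(H_t)$, which
handle all orientations, sizes and ranks at once. The proof of
Theorem~\ref{converse} adapts Tits's familiar parameter count for quiver
representations; \cite{Dm} uses explicit examples instead.
\end{remark}

\section{Applications and future work}

\noindent\textbf{Cycles that need no eigenvalues.}
Following $\max I_t$ through one lap gives
\[
s=\sum_{\substack{1\le t\le\ell\\ t\text{ forward}}}(r_t-r_{t-1}).
\]
If $s\neq0$, Step 2 is never used. The cycle is then reduced by at most
$\ell\,(1+\lceil r_1/|s|\rceil)$ QR and RQ decompositions, of submatrices whose
positions are known in advance, and no $2\times2$ blocks occur even over
$\mathbb R$.

\medskip\noindent\textbf{Rectangular pencils.}
An $m\times n$ pencil has $s=m-n$, so the preceding paragraph applies whenever
$m\ne n$. For a $3\times2$ pencil, we may take $I_0,\dots,I_4$ to be $\{1,2\}$,
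$\{1,2,3\}$, $\{2,3\}$, $\{2,3,4\}$, $\{3,4\}$. Then $J_4=\{3\}$ has no room for
a bulge, and four moves from $(H_1)$ give
\[
T_1=\begin{bmatrix}*&*\\0&*\\0&0\end{bmatrix},\qquad
T_2=\begin{bmatrix}*&*\\ *&*\\0&*\end{bmatrix}.
\]

\medskip\noindent\textbf{Computation.}
The limit in Step 2 serves only to prove existence. In a computation, the square
problem left when $s=0$ would be passed to a periodic Schur algorithm \cite{BGV}.
We have not studied the rounding errors of Step 3, or how much work can be saved
by exploiting zeros inside the submatrices $B$.

{\small
\begin{thebibliography}{9}
\bibitem{BGV} A.~Bojanczyk, G.~H. Golub, and P.~Van Dooren.
The periodic Schur decomposition: algorithms and applications.
\emph{Proc. SPIE}, 1770:31--42, 1992.

\bibitem{Dm} A.~Dmytryshyn.
Schur decomposition of several matrices. arXiv:2002.04550.

\bibitem{GVL} G.~H. Golub and C.~F. Van Loan.
\emph{Matrix Computations}. Johns Hopkins University Press, 3rd edition, 1996.

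\bibitem{KKK} B.~K{\aa}gstr\"om, L.~Karlsson, and D.~Kressner.
Computing codimensions and generic canonical forms for generalized matrix
products. \emph{Electron. J. Linear Algebra}, 22:277--309, 2011.

\bibitem{Se} V.~V. Sergeichuk.
Computation of canonical matrices for chains and cycles of linear mappings.
\emph{Linear Algebra Appl.}, 376:235--263, 2004. arXiv:0709.2470.

\bibitem{Va} A.~Varga.
Balancing related methods for minimal realization of periodic systems.
\emph{Systems Control Lett.}, 36:339--349, 1999.
\end{thebibliography}
}
\end{document}
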